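# The Exact Rate and the Temperature Window of Torpid Mixing for the Large-$q$ Potts Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Glauber dynamics and the Swendsen-Wang algorithm for the $q$-state Potts model on the torus of side $L$ in dimension $d\ge2$, with $q$ sufficiently large depending on $d$. Both chains are known to need $\exp(\Theta(L^{d-1}))$ steps at the transition point $\beta_c$. We find the constant in the exponent. At $\beta_c$ both mixing times are $\exp((\kappa+o(1))L^{d-1})$, where $\kappa$ is the surface tension between two ordered phases. At each fixed $\beta>\beta_c$, Glauber dynamics has mixing time $\exp((2\kappa+o(1))L^{d-1})$. We also determine how the slowness of Swendsen-Wang wears off on the low-temperature side: for $0\le\beta-\beta_c\le(\log L)^{-d/(d-1)}$, the logarithm of its mixing time has order $\min\{L,(\beta-\beta_c)^{-1}\}^{d-1}$.

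## 1 Introduction

When several phases coexist, a Markov chain that cannot jump between them must build an interface and move it across the system. Its mixing time should therefore be governed by the free energy of that interface. In this paper we make this exact for the two standard algorithms for the Potts model.

Let $T_{L,d}=(V,E)$ be the nearest-neighbor graph on $(\mathbb Z/L\mathbb Z)^d$. The Potts measure at inverse temperature $\beta$ gives a coloring $\sigma\in[q]^V$ the probability
$$\mu(\sigma)=e^{-\beta b(\sigma)}/Z,$$
where $b(\sigma)$ counts the edges whose endpoints have different colors. For large $q$, the $q$ ordered phases coexist with a disordered phase at the transition point $\beta_c=\beta_c(q,d)$. For $\beta>\beta_c$ only the ordered phases remain. We write $\tau_{GD}$ and $\tau_{SW}$ for the mixing times of Glauber dynamics and the Swendsen-Wang algorithm.

Borgs, Chayes, Frieze, Kim, Tetali, Vigoda and Vu [4] proved for large $q$ that $\tau_{SW}$ at $\beta_c$, and $\tau_{GD}$ for $\beta\ge\beta_c$, are at least $e^{cL/(\log L)^2}$. Borgs, Chayes and Tetali [5] showed that both are $e^{\Theta(L^{d-1})}$, with different constants in the upper and lower bounds. In two dimensions, Gheissari and Lubetzky [9] obtained exponential lower bounds at $\beta_c$ for all $q>4$. An exact exponential rate was found for the two-dimensional Ising model with free boundary by Martinelli [14] and by Cesi, Guadagni, Martinelli and Schonmann [7]. For results on fast mixing, see Gheissari and Sinclair [10].

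Our first result gives the exact rate in every dimension, for large $q$ and all $\beta\ge\beta_c$. Let $Z_t^{ab}$ be the partition function of the cylinder $(\mathbb Z/L\mathbb Z)^{d-1}\times\{0,\dots,t\}$ with bottom colored $a$ and top colored $b$. The *surface tension* is
$$\kappa(\beta)=-\lim_{L\to\infty}L^{-(d-1)}\log\big(Z^{12}_L/Z^{11}_L\big).$$

**Theorem 1** *Let $d\ge2$ and $q\ge q_0(d)$. For every $\beta\ge\beta_c$ the limit $\kappa(\beta)$ exists and lies in $[\beta/2,\beta]$. Moreover:*

**(a)** *At $\beta=\beta_c$,*
$$\lim_{L\to\infty}\frac{\log\tau_{SW}}{L^{d-1}}=\lim_{L\to\infty}\frac{\log\tau_{GD}}{L^{d-1}}=\kappa(\beta_c).$$

**(b)** *For every fixed $\beta>\beta_c$,*
$$\lim_{L\to\infty}\frac{\log\tau_{GD}}{L^{d-1}}=2\kappa(\beta).$$

In both cases the barrier is a slab with two flat faces. At $\beta_c$ the faces separate an ordered phase from the disordered one, and each costs half as much as a face between two ordered phases.

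The lower bounds of [4, 5] for Swendsen-Wang concern the single point $\beta_c$. Our second result follows the mixing time into the ordered region, with $\beta$ allowed to depend on $L$.

**Theorem 2** *Let $d\ge2$ and $q\ge q_0(d)$. There are positive constants $K_1,K_2,L_0$, depending only on $d$ and $q$, with the following property. If $L\ge L_0$, $\beta_c\le\beta\le\beta_c+1$ and $\ell=\min\{L,(\beta-\beta_c)^{-1}\}$, then*
$$L^{-3d}\exp\big(K_1\ell^{d-1}\big)\le\tau_{SW}\le\exp\Big(K_2\big(\ell^{d-1}+(\log L)^d\big)\Big).$$

In this range of $\beta$, then, $\log\tau_{SW}$ has order $L^{d-1}$ exactly when $\beta-\beta_c=O(1/L)$. The mixing time stays superpolynomial in the much wider window $\beta-\beta_c=o((\log L)^{-1/(d-1)})$. The exponent $\ell^{d-1}$ is the cost of a critical droplet, as in Schonmann's work [19] on the Ising model in a small field. We do not treat $\beta<\beta_c$, and we do not claim that the term $(\log L)^d$ is optimal.

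The proofs begin with a Peierls estimate whose constant is asymptotically sharp (Section 4). It uses the averaging behind Shearer's inequality, and it shows that a configuration halfway between two phases looks like a slab. Thin tubes through the slab are then cut by a probabilistic form of De Giorgi's density estimate for minimal surfaces (Section 6). For the upper bound we sweep a slab across the torus, as in [14, 7]. Those papers rely on monotonicity of the dynamics, which fails for the Potts model; we use bounds on densities instead. Sections 7 and 8 prove the two theorems.

## 2 Mixing Time

As in [4], the mixing time $\tau$ of a chain $P$ with stationary law $\pi$ is the first time at which the variation distance from $\pi$ is at most $1/(2e)$ for every initial state. All our chains are reversible with nonnegative spectrum. Let $\mathcal E$ be the Dirichlet form and $\mathrm{gap}=\inf_f\mathcal E(f,f)/\mathrm{Var}f$. We use the standard bounds [13]
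$$\frac1{2\,\mathrm{gap}}\le\tau\le\frac{\log(2e/\min\pi)}{\mathrm{gap}},\qquad \mathrm{gap}\le\frac{\sum_{x\in S,y\notin S}\pi(x)P(x,y)}{\pi(S)(1-\pi(S))}.\tag{1}$$

We also use the canonical path bound [1, 14]. Suppose a vertex set $\Delta$ is ordered so that at most $w$ edges join any initial segment to the rest of $\Delta$. Then Glauber dynamics on $\Delta$, with arbitrary boundary colors, has inverse gap at most $\mathrm{poly}(|\Delta|)e^{O(\beta w)}$. The same argument, with the edges in lexicographic order, applies to the single-edge chain below. On a cube of side $r$ with free or wired boundary it gives inverse gap at most $e^{O(r^{d-1})}$ for bounded $q$ and $\beta$.

## 3 MCMC Algorithms

*Glauber dynamics* picks a uniform vertex and resamples its color from $\mu$, given all other colors.

Put $p=1-e^{-\beta}$. The Edwards-Sokal measure on pairs $(\sigma,\omega)$, with $\omega\subset E$, is
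$$\pi(\sigma,\omega)=Z^{-1}p^{|\omega|}(1-p)^{|E\setminus\omega|}\,\mathbf 1\{\text{every edge of }\omega\text{ is monochromatic}\}.$$
Edges of $\omega$ are *open*, and the components of $(V,\omega)$ are *clusters*. The marginals of $\pi$ are $\mu$ and the random cluster measure $\phi$. We use the FKG inequality and the comparison of boundary conditions for $\phi$ freely [11]. Superscripts $f$ and $w$ denote free and wired boundary conditions. Closing an open edge multiplies $\pi$ by at least $e^{-\beta}$, and recoloring an isolated vertex does not change $\pi$.

The *Swendsen-Wang algorithm* samples $\omega$ given $\sigma$, and then a new $\sigma$ given $\omega$. The *single-edge chain* is the lazy heat bath chain for $\phi$. Ullrich [20, 21, 22] proved that
$$\mathrm{gap}_{SW}\ge c(d,q,\beta)\,\mathrm{gap}_{GD},\qquad q^{-1}\mathrm{gap}_{SE}\le\mathrm{gap}_{SW}\le16|E|\log|E|\;\mathrm{gap}_{SE}.\tag{2}$$

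Our only input from Pirogov-Sinai theory is the following ([6]; see [4, Lemmas 12 and 13] and [5]). As $q\to\infty$ we have $\beta_c=d^{-1}\log q+O(1)$. For every $\eta>0$, if $q$ and then $L$ are large, then at $\beta_c$
$$\phi\big(|\omega|\ge(1-\eta)|E|\big)\ge\tfrac12,\qquad\phi\big(|\omega|\le\eta|E|\big)\ge\tfrac1{2q}.\tag{3}$$
By monotonicity the first bound holds for all $\beta\ge\beta_c$. Passing from $\beta_c$ to $\beta=\beta_c+\delta$ reweights $\phi$ by $\lambda^{|\omega|}$, where $e^\delta\le\lambda\le e^{2\delta}$. So at $\beta$,
$$\phi\big(|\omega|\le(1-2\eta)|E|\big)\le2e^{-\delta\eta|E|}.\tag{4}$$

**Conventions.** Throughout, $\beta\ge\beta_c$,
$$n=L^{d-1},\qquad s=\lceil(\log L)^2\rceil,$$
and distances are in the sup norm. The positive constants $c,C$, and those implied by $O(\eta)$, depend only on $d$. We fix a sufficiently small $\eta=\eta(d)$ and then take $q$ large. Thus $\beta$ is large and $\log q\le\frac54d\beta$. Finally we take $L$ large. The threshold for $L$, and constants named $K$, may depend on $d$, $q$ and an upper bound for $\beta$. An event is *negligible* if, for every constant $A$, its probability is at most $e^{-An}$ for large $L$. A *layer* is a coordinate hyperplane of the torus.

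## 4 Minimal Cutsets

For $A\subset V$, let $E(A)$ be the set of edges inside $A$ and $\partial A$ the set of edges leaving $A$. The *holes* of a connected set $A$ are the components of $V\setminus A$. The boundary of a hole is a minimal cutset. A set of edges is *co-connected* if its dual $(d-1)$-cells are connected through common $(d-2)$-faces, and *co-components* are defined accordingly. We need three standard facts, the first two from [4, Lemma 3] and the third from [3].

1. At most $C^j$ co-connected sets of $j$ edges contain a given edge.
2. If a co-component of a minimal cutset has fewer than $n$ edges, it is the whole cutset.
3. If $|A|\le|V|/2$, then $|\partial A|\ge|A|^{(d-1)/d}$.

In particular, if both sides of a minimal cutset have diameter greater than $s$, then each of its co-components has more than $s$ edges.

Facts 1 and 2, and Lemmas 1 and 2 below, hold with the same proofs on tori whose sides lie between $L$ and a fixed multiple of $L$. This is used only in Appendix B.

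Call $R\subset V$ *sealed* if all edges of $\partial R$ are closed and their endpoints in $R$ all have the same color.

**Lemma 1** *For disjoint sets $R_1,\dots,R_k$,*
$$\pi(R_1,\dots,R_k\text{ are sealed})\le\prod_{i=1}^kq\,e^{-\beta|\partial R_i|/2}.$$

**Proof:** Define
$$F_1(A)=\log\sum_{\sigma=1\text{ off }A}e^{-\beta b(\sigma)},\qquad F_0(A)=\log\sum_{\sigma\in[q]^A}e^{\beta\,\#\{uv\in E(A):\,\sigma_u=\sigma_v\}}.$$
Both vanish at $\emptyset$. Both are supermodular, meaning that $F(A\cup v)-F(A)$ increases with $A\not\ni v$. For $F_1$ this increment is $-\log\mu(\sigma_v=1\mid\sigma=1\text{ off }A\cup v)$. For $F_0$ it is $\log q$ plus the integral, over couplings in $[0,\beta]$ on the edges at $v$, of the expected number of neighbors in $A$ that agree with $v$. In both cases monotonicity follows by comparing random cluster measures.

Order $V$, and let $m_v$ be the increment of $F$ when $v$ is added to its predecessors. Supermodularity gives $F(A)\le\sum_{v\in A}m_v$. Averaging over the translates of $A$ gives $F(A)\le F(V)|A|/|V|$. Hence
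$$e^{F_1(A)}\le Z^{|A|/|V|},\qquad e^{F_0(A)-\beta|E(A)|}\le Z^{|A|/|V|}e^{\beta|\partial A|/2}.$$

Let $R_0=V\setminus\bigcup_{i\ge1}R_i$. The closed edges between the sets contribute the weight $\exp(-\frac\beta2\sum_{i\ge0}|\partial R_i|)$. The configurations inside $R_i$, $i\ge1$, contribute at most $qe^{F_1(R_i)}$. Those inside $R_0$ contribute $e^{F_0(R_0)-\beta|E(R_0)|}$. Multiply these and divide by $Z$. $\square$

A cluster is *large* if its diameter exceeds $s$, and *small* otherwise. Add to each large cluster its holes of diameter at most $s$, and call the resulting sets $R_1,\dots,R_k$. They are connected and sealed. They are also disjoint, because such a hole cannot contain a large cluster. Put
$$\Gamma=\bigcup_i\partial R_i,\qquad N=\sum_i|\partial R_i|.$$
For $a\in[q]$, let $V_a$ be the union of those $R_i$ whose large cluster has color $a$. Let $V_0$ be the rest of $V$. Then $\sum_{a\ge1}|\partial V_a|\le N$ and $|\partial V_0|\le N$.

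If a cluster has a hole with more than $|V|/2$ vertices, the complement of that hole is its *hull*. The *defects* of a configuration are

- the holes of diameter at most $s$ of the large clusters, and
- the maximal hulls of those small clusters in $V_0$ that have at least two vertices.

Defects are disjoint, and those of the second kind lie in $V_0$. Each defect is a *droplet*, that is, a connected set of diameter at most $s$ with connected complement. At most $C^j$ droplets with $j$ boundary edges contain a given vertex.

A configuration is *regular* if its defects cover at most $\eta|V|$ vertices, at most $\eta|V|$ monochromatic edges are closed, and no color appears on more than $\eta|V|$ isolated vertices. A vertex $v$ is *chained* if there is a path from $v$ to distance $s$ each of whose edges meets a defect.

**Lemma 2** **(a)** *$\pi(N\ge m)\le Cq\,e^{-(\beta/2-C)m}$.*

**(b)** *Failure to be regular is negligible.*

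**(c)** *For $m\ge1$, the probability of having at least $m$ chained vertices is at most $Cq^2\exp(-\max\{s/2,\,cm/s^{d-1}\})$. This remains true if the paths may use the defects of two independent samples.*

**Proof:** Fix a family $\{R_i\}$ and a set $\mathcal H$ of droplets. Suppose the family occurs and all members of $\mathcal H$ are defects. Remove from each $R_i$ the members of $\mathcal H$ it contains, and add the other members of $\mathcal H$ as new sets. The resulting sets are disjoint and sealed. Each new set has $|\partial H|\ge4d-2\ge3d$, so $qe^{-\beta|\partial H|/2}\le e^{-\beta|\partial H|/12}$. By Lemma 1 our event has probability at most
$$q^ke^{-\beta N/2}\prod_{H\in\mathcal H}e^{-\beta|\partial H|/12}.$$

The set $\Gamma$ has at most $N$ edges, and each of its co-components has more than $s$ edges. Since $|E|^{1/s}\le2$, there are at most $C^N$ choices for $\Gamma$. The $R_i$ are among the at most $N+1$ components of $(V,E\setminus\Gamma)$. Also $k\le1+N/s$, so $q^k\le q2^N$. Summing over families gives
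$$\pi(N\ge m,\text{ all }H\in\mathcal H\text{ are defects})\le Cq\,e^{-(\beta/2-C)m}\prod_{H\in\mathcal H}e^{-\beta|\partial H|/12}.\tag{5}$$
This contains (a).

For (b), let $D$ be the total volume of the defects and $\xi=(s+1)^{-d}$. Expand $e^{\xi D}=\prod_H(1+(e^{\xi|H|}-1))$ and apply (5) with $m=0$:
$$\mathbb E e^{\xi D}\le Cq\exp\Big(2\xi\sum_{H}|H|e^{-\beta|\partial H|/12}\Big)\le Cq\,e^{\xi\eta|V|/2}.$$
So $D>\eta|V|$ is negligible. The other counts are dominated by binomial variables with success probabilities $e^{-\beta}$ and $1/q$.

For (c), loop erasure shows that a chained vertex $v$ has a *witness*. This is a sequence of distinct defects $H_1,\dots,H_j$, each marked with its sample, such that $H_1$ is within distance 1 of $v$, consecutive defects are within distance 2, and
$$\sum_i|\partial H_i|\ge\sum_i(\operatorname{diam}H_i+2)\ge s.$$
For large $\beta$ we have $2\cdot5^d\sum_{H\ni v}|H|e^{(1-\beta/12)|\partial H|}\le\frac12$. So the sum of $\prod_ie^{-\beta|\partial H_i|/12}$ over all possible witnesses for $v$ is at most $e^{-s}$.

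Among $m$ chained vertices we can find $i=\lceil m/(Cs)^d\rceil$ at mutual distance greater than $4s$, and their witnesses are disjoint. By (5), applied to each sample, the probability is at most $Cq^2(|V|e^{-s})^i\le Cq^2e^{-si/2}$. $\square$

We call the elements of $\{0,1,\dots,q\}$ *types*. An edge is *$0$-active* if it is open. For $a\ge1$, it is *$a$-active* if one of its endpoints has a color other than $a$. A vertex is *$a$-long* if an $a$-active path leads from it to distance $s$. Let $Y_a$ be the set of $a$-long vertices.

Every $a$-active edge inside $V_a$ meets a defect. Therefore
$$|Y_a\cap V_a|\le\#\{\text{chained vertices}\}+Cs^dN.\tag{6}$$
In a regular configuration, the definitions also give
$$\big|\{a\text{-inactive edges}\}\,\triangle\,E(V_a)\big|\le C(\eta|V|+N),\qquad \big|\sigma^{-1}(a)\,\triangle\,V_a\big|\le C\eta|V|,\tag{7}$$
the first for all types and the second for $a\ge1$.

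A configuration is *pure of type $a$* if it is regular, $N=0$, $V_a=V$ and $Y_a=\emptyset$. A type $a$ is *stable* if $a\ge1$, or if $a=0$ and $\beta=\beta_c$.

**Lemma 3** *With probability $1-o(1)$ the configuration is pure. Each stable type has probability at least $1/(4q)$. For fixed $\beta>\beta_c$, type $0$ has probability $o(1)$.*

**Proof:** If $N>0$ then $N>s$. So the first claim follows from Lemma 2 and (6). The others follow from (3), (4), (7) and the symmetry between colors. $\square$

We close this section with a stability statement for the isoperimetric inequality, in the spirit of [8].

**Lemma 4** **(a)** *A set $A\subset V$ of density $v$ has $|\partial A|\ge8v(1-v)n$.*

**(b)** *Suppose $v=\frac12+O(\eta)$ and $|\partial A|\le(2+O(\eta))n$. Then there are two parallel layers, at distance at least $L/4$, such that $A$ misses $O(\eta)|V|$ vertices within distance $L/10$ of the first, and contains $O(\eta)|V|$ vertices within distance $L/10$ of the second.*

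**Proof in Appendix A.**

## 5 Surface Tension

In the notation $Z^{ab}_t$, let the superscript $0$ mean that the corresponding end is unconstrained. Put
$$\rho_t=\frac{Z_t^{12}}{Z_t^{11}},\qquad g_t=\frac{Z_t^{10}}{Z_t^{00}},\qquad X_t=\frac{Z_t^{11}Z_t^{00}}{(Z_t^{10})^2}.$$
Let $\phi_t^f$ be the free random cluster measure on the cylinder, and $\phi^w_t$ the measure with both ends wired together. Then $\rho_t$ is the $\phi_t^w$-probability that no open path joins the two ends.

**Lemma 5** **(a)** *$\rho_t$ and $g_t$ are nondecreasing in $t$, while $X_tg_t$ and $X_t$ are nonincreasing. Also $1\le X_t\le1/\rho_t\le e^{\beta n}$.*

**(b)** *For fixed $\beta$ there are numbers $0\le\kappa'\le\kappa\le\beta$ such that, as $t,L\to\infty$ with $t\le L$,*
$$\rho_t=e^{-(\kappa+o(1))n},\qquad X_t=e^{(\kappa'+o(1))n}.$$

**Proof in Appendix B.**

Part (b) allows us to send $L\to\infty$ before $t$, and then the lateral boundary condition is irrelevant. So $\kappa$ is the usual surface tension of [16].

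## 6 Walls

For a type $a$ and $\Lambda\subset V$, let $\pi^a_\Lambda$ be $\pi$ conditioned on all edges outside $E(\Lambda)$ being $a$-inactive. To *explore from $S$* is to reveal the set $S^a$ of vertices joined to $S$ by $a$-active paths, together with the configuration on it. We use three properties.

**(M1)** After the exploration, the configuration on $\Lambda=V\setminus S^a$ has the same law as under $\pi^a_\Lambda$.

**(M2)** The set of $a$-active edges under $\pi_\Lambda^a$ is stochastically increasing in $\Lambda$.

**(M3)** If $\Lambda\subset\Lambda'$, then $\pi^a_\Lambda$ and $\pi^a_{\Lambda'}$ can be coupled to agree outside the set $(V\setminus\Lambda)^a$ of the second sample.

Property (M1) is the Markov property. Property (M2) is standard for $a=0$. For $a\ge1$, the set $U=\{v:\sigma_v\ne a\}$ has weight proportional to $\exp(\beta|E(V\setminus U)|+F_0(U))$, with $F_0$ taken for $q-1$ colors. This weight is log-supermodular (see also [12]), which gives (M2).

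For (M3), explore from $V\setminus\Lambda$ in the second sample. Reveal edge states, or membership in $U$, one at a time under a monotone coupling. At the end, the boundary edges of the unexplored set are inactive in both samples, so the two conditional laws there coincide.

**Lemma 6** *Let $a$ be stable and let $\Lambda$ lie in a slab of height $L/4$. Then:*

**(a)** *$\pi^a_\Lambda(|Y_a|\ge m)\le\exp(-c\beta m^{(d-1)/d})$ for $m\ge\sqrt L$.*

**(b)** *$\pi^a_\Lambda(\text{at least }\sqrt\eta\,|V|\text{ edges are }a\text{-active})\le e^{-n}$.*

**Proof:** Let $S$ be a slab of height $\lfloor L/2\rfloor$ at distance at least $L/10$ from $\Lambda$. Let $G$ be the event that $Y_a\cap S=\emptyset$ and at least half of $E(S)$ is $a$-inactive. By Lemma 3, $\pi(G)\ge1/(4q)$.

The exploration from $S$ determines $G$, and on $G$ it does not reach $\Lambda$. By (M1) and (M2), any event $J$ that is increasing in the active edges satisfies $\pi^a_\Lambda(J)\le4q\,\pi(J\cap G)$. On $G$, a regular configuration with $N\le n$ has $|V_a|\ge|V|/8$, by (7).

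For (a) we may assume $m\le|V|$. Suppose that $G$ holds, $|Y_a|\ge m$, the configuration is regular, and fewer than $m/4$ vertices are chained. If $N\le m^{(d-1)/d}$, then (6) gives $|V\setminus V_a|\ge m/2$, so $N\ge|\partial V_a|\ge cm^{(d-1)/d}$. Thus $N\ge cm^{(d-1)/d}$ in any case. Now apply Lemma 2, noting that $m/s^{d-1}$ is much larger than $m^{(d-1)/d}$.

For (b), the same argument with (7) in place of (6) gives $N\ge c\sqrt\eta\,n$ outside a negligible event. Since $\beta$ is large, Lemma 2(a) finishes the proof. $\square$

Let $D_0$ be a single vertex or a layer, and let $D_r$ be the set of vertices within distance $r$ of $D_0$. Put $r_0=\lfloor L/100\rfloor$. Let $W^a$ be the event that no $a$-active path joins $D_{r_0}$ to $V\setminus D_{4r_0}$. We then say that there is a *wall* of type $a$. The next lemma shows that a region which is mostly in phase $a$ is very likely to contain a wall.

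**Lemma 7** *There is $\theta=\theta(d)>0$, not depending on $\eta$, with the following property. If $a$ is stable and the event $F$ is determined outside $D_{5r_0}$, then*
$$\pi\big(F,\ |Y_a\cap D_{4r_0}|\le\theta|V|,\ W^a\text{ fails}\big)\le\exp\big(-L^{(d-1)/d}\big)\,\pi(F\cap W^a).$$

**Proof:** Take a configuration in the event on the left. Put
$$y_r=|Y_a\cap(D_r\setminus D_{r-1})|/n,\qquad u_r=|Y_a\cap D_{r-3s}|/|V|.$$
Since $W^a$ fails, $u_{2r_0}|V|\ge r_0/2$. Let $\gamma=1-1/(2d)$, and let $\epsilon=\epsilon(d)<1$ be chosen below. We claim that, if $\theta$ is small, some $r\in[2r_0,4r_0]$ satisfies
$$y_r^\gamma\le\epsilon\,u_r^{(d-1)/d}.\tag{8}$$

Otherwise $y_r\ge\epsilon^2u_r^{1-\zeta}$ throughout this range, where $\zeta=1/(2d-1)$. Then $u_r$ at least doubles when $r$ is increased by $3s+\lceil\epsilon^{-2}Lu_r^\zeta\rceil$, as long as we stay in the range. Start at $2r_0$ and repeat this step until $r$ exceeds $4r_0$. Since $u_r\le\theta$ in the range, there are $O(\log L)$ steps. Their total length is at most $O(s\log L)+C\epsilon^{-2}\theta^\zeta L$. For small $\theta$ this is less than $2r_0$, a contradiction.

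Now fix a value of $r$ satisfying (8), and the values $y=y_r$ and $u=u_r$. Let $P$ be the set of $a$-long vertices in the shell $D_r\setminus D_{r-1}$. We *cut* the configuration at $P$:

- if $a=0$, close all edges at $P$;
- if $a\ge1$, close all edges at $P$ and at its neighbors, and color all these vertices $a$.

No edge becomes active. The weight drops by a factor of at most $e^{C\beta yn}$, and each image has at most $\binom{Cn}{yn}(Cq)^{Cyn}$ preimages. The product of these two factors is at most $\exp(C\beta y^\gamma n)$.

The image lies in $F$, and in the event $G_r$ that the shell has no $a$-long vertex. It still has $u|V|$ long vertices in $D_{r-3s}$. The exploration from $V\setminus D_{r-1}$ determines $F\cap G_r$, and on $G_r$ it does not reach $D_{r-2s}$. By (M1) and Lemma 6(a), the configurations with the given $(r,y,u)$ have total probability at most
$$\exp\big(C\beta y^\gamma n-c\beta u^{(d-1)/d}n\big)\,\pi(F\cap G_r).$$
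Choose $\epsilon\le c/(2C)$. Since $u|V|\ge r_0/2$, the exponent is at most $-c'\beta L^{(d-1)/d}$. Finally, $G_r\subset W^a$, the number of triples $(r,y,u)$ is polynomial in $L$, and $\beta$ is large. $\square$

From now on $\eta$ is small compared with $\theta$. As a first application, we show that boundary conditions are forgotten beyond the scale $(\beta-\beta_c)^{-1}$.

**Lemma 8** *Let $B$ be a cube of radius $r$ and $e$ an edge at its center. If $r\ge K$ and $(\beta-\beta_c)r\ge K$, then*
$$\phi^w_B(e\in\omega)-\phi_B^f(e\in\omega)\le\exp\big(-r^{(d-1)/d}\big).$$

**Proof:** Place $B$ in the torus of side $L=4r$, with center $D_0$. Let $F$ be the event that $\partial B$ is closed. Then $\pi(F)\ge e^{-\beta|\partial B|}$, and given $F$ the measure on $B$ is free. By Lemma 2 and (4), the following hold with conditional probability at least $1-Ce^{-n}$:

- the configuration is regular and has at most $\eta|V|$ chained vertices;
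- $N\le(2+\eta)|\partial B|$;
- $|\omega|\ge(1-2\eta)|E|$.

Assume these. Then $|V_0|=O(\eta)|V|$ by (7).

Each $R_i$ lies inside $B$ or outside it. Consider the $|\partial B|/2$ axis-parallel lines of the torus that meet $B$. All but a fraction $O(\eta)$ of them meet some $R_i$ inside $B$ and some $R_i$ outside. A line that meets $j\ge2$ of the $R_i$ contributes at least $2j$ to $N$. So all but a fraction $O(\eta)$ of the lines meet exactly one $R_i$ inside $B$.

Join two uniform vertices of $B$ by changing one coordinate at a time. It follows that they lie in the same $R_i$ with probability $1-O(\eta)$. Hence $|B\setminus V_a|=O(\eta)|V|$ for some color $a$, and (6) gives $|Y_a\cap D_{4r_0}|\le\theta|V|$. By Lemma 7,
$$\sum_{a\ge1}\pi(W^a\mid F)\ge1-Ce^{-n}-q\exp\big(-L^{(d-1)/d}\big).$$

Let $M_a$ be the event that more than half of $E(D_{r_0})$ is $a$-inactive. These events are disjoint for different colors. On $W^a$, the exploration from $V\setminus D_{4r_0}$ leaves the law $\pi^a_\Lambda$ with $D_{r_0}\subset\Lambda\subset D_{4r_0}$. Under this law $e$ is open with probability at least $\phi^w_B(e\in\omega)$. By Lemma 6(b), $M_a$ fails with probability at most $e^{-n}$. Therefore
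$$\phi^f_B(e\in\omega)\ge\sum_{a\ge1}\pi(W^a,M_a,e\in\omega\mid F)\ge\big(\phi_B^w(e\in\omega)-e^{-n}\big)\sum_{a\ge1}\pi(W^a\mid F).$$
Since $L=4r$, the lemma follows. $\square$

## 7 The Exact Rate

In this section $\beta$ is fixed. Put $j=1$ if $\beta=\beta_c$ and $j=2$ otherwise. The bottleneck is the event
$$\mathcal B=\begin{cases}\big\{\,\big||\omega|-|E|/2\big|\le1\big\}&\text{if }j=1,\\[2pt] \big\{\,\big||\sigma^{-1}(1)|-|V|/2\big|\le1\big\}&\text{if }j=2.\end{cases}$$

**Lemma 9** *$\pi(\mathcal B)\le\exp\big(-(j\max\{\kappa,\beta/2\}-o(1))n\big)$.*

**Proof:** By Lemma 2(a), $N>(2j+\eta)n$ has probability at most $e^{-j\beta n}$. Since $\kappa\le\beta$, we may discard this event. Discarding negligible events, we may also assume that the configuration is regular, that at most $\eta|V|$ vertices are chained, and, if $j=2$, that $|\omega|\ge(1-2\eta)|E|$.

Let $v_a=|V_a|/|V|$. Lemma 4(a) gives
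$$\sum_{a\ge1}v_a(1-v_a)\le j/4+O(\eta).$$
If $j=1$, then $v_0=\frac12+O(\eta)$ by (7). So $\sum_{a\ge1}v_a^2\ge\frac14-O(\eta)$, and some color $a$ has $v_a=\frac12+O(\eta)$. We put $b=0$.

If $j=2$, then $v_0=O(\eta)$ and $v_1=\frac12+O(\eta)$. In the same way some color $b\ne1$ has $v_b=\frac12+O(\eta)$. We put $a=1$.

In both cases Lemma 4(a) gives $N\ge(2j-O(\eta))n$. By Lemma 2(a), this proves the bound with $\beta/2$.

In both cases we also have $|\partial V_a|\le(2+O(\eta))n$. Apply Lemma 4(b) to $V_a$, and use (6). We obtain parallel layers $D_0,D_0'$, at distance at least $L/4$, with
$$|Y_a\cap D_{4r_0}|\le\theta|V|,\qquad|Y_b\cap D'_{4r_0}|\le\theta|V|.\tag{9}$$
There are polynomially many choices of types and layers, so we fix one. Let $W$ be the event that there is a wall of type $a$ around $D_0$, and $W'$ the same for type $b$ around $D_0'$. Apply Lemma 7 around $D_0$, with $F$ the second event in (9). Then apply it around $D'_0$, with $F=W$. This shows that (9) has probability at most $4\pi(W\cap W')$. By Lemma 5(b), it remains to prove that $\pi(W\cap W')\le\rho_L^{\,j}$.

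Suppose $j=1$. Explore from $D_0$ with type $a$. On $W$ the exploration stays in $D_{4r_0}$. The law of the remaining edges dominates their law under $\phi_L^w$, on the cylinder obtained by cutting the torus at $D_0$. The event $W'$ is decreasing and disconnects the ends of this cylinder. So its conditional probability is at most $\rho_L$.

Suppose $j=2$. Explore from $D_0$ with type $a$ and from $D_0'$ with type $b$. Fix the explored sets $U\subset D_{4r_0}$ and $U'\subset D'_{4r_0}$ and their colors. The outer neighbors of $U$ have color $a$, and those of $U'$ have color $b$. The sum over the remaining colors is a product of two partition functions, one for each cylinder between $D_0$ and $D_0'$.

Divide either factor by the same partition function with boundary colors $a,a$. The quotient is the probability of disconnection when two sets containing the ends of the cylinder are wired. So it is at most $\rho_L$.

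Now exchange $a$ and $b$ on $U'$. The weight computed with boundary colors $a,a$ becomes the total weight of the colorings whose type $a$ explorations from $D_0$ and $D_0'$ produce these sets and colors. Different data give disjoint sets of colorings, so these weights sum to at most $Z$. Hence $\pi(W\cap W')\le\rho_L^2$. $\square$

We turn to the upper bound. For the rest of this section, let $a=0$ if $j=1$ and $a=1$ if $j=2$. Fix a small $\varepsilon>0$ and put $h=\lfloor\varepsilon L\rfloor$. We identify an interval of values of the last coordinate with the corresponding slab. For $8h\le t\le L-h$, let $O_t$ be the complement of the slab $(0,t)$. Let $W_t$ be the event that no $a$-active path crosses $[2h,3h]$ or $[t-3h,t-2h]$.

**Lemma 10** *Uniformly in $t$ and in the coloring $x$,*
$$\pi(W_t\mid\sigma=x\text{ on }O_t)\ge e^{-(j\kappa+o(1))n}.$$

**Proof:** Given $\sigma=x$ on $O_t$, the edges of $[0,t]$ have law $\phi^w_t$ conditioned on a decreasing event: no open path joins boundary vertices of different colors. By the FKG inequality, every decreasing event is at least as likely as under $\phi_t^w$.

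*The case $j=1$.* Here $W_t$ is decreasing, so it suffices to bound $\phi_t^w(W_t)$. Let $\Psi=q^{-k}$, where $k$ is the number of clusters of the cylinder that meet its ends. Then $\Psi$ is increasing, and $\phi^w_t$ has density $\Psi/\phi^f_t(\Psi)$ with respect to $\phi_t^f$. Moreover $\phi^f_t(\Psi)=Z^{11}_t/Z^{00}_t=X_tg_t^2$.

Condition $\phi_t^f$ on the edges not contained in $[0,h]$ or $[t-h,t]$. These determine $W_t$. The conditional mean of $\Psi$ is smallest when they are all closed, and it then equals $g_h^2$. Also $\phi_t^f(W_t)\ge\pi(W_t)\ge1/(4q)$ by Lemma 3. By Lemma 5,
$$\phi^w_t(W_t)\ge\frac1{4q}\,\frac{g_h^2}{X_tg_t^2}\ge\frac1{4q}\,\frac{X_t}{X_h^2}=e^{-(\kappa'+o(1))n}\ge e^{-(\kappa+o(1))n}.$$

*The case $j=2$.* Fix a large constant $t_0$. With probability at least $\rho_{t_0}^2$, no open path crosses $[0,t_0]$ or $[t-t_0,t]$. In that case, reveal the clusters that meet $O_t$. The remaining set $\Lambda$ satisfies $[t_0,t-t_0]\subset\Lambda\subset(0,t)$. The configuration on $\Lambda$ has the same law as under
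$$\pi'=\pi(\,\cdot\mid\partial\Lambda\text{ is closed}).$$
We show that $\pi'(W_t)\ge e^{-o(n)}$ uniformly in $\Lambda$. Letting $t_0\to\infty$ then proves the lemma.

Since $|\partial\Lambda|\le Ct_0n$, the conditioning event has probability at least $e^{-C\beta t_0n}$. By Lemma 2, with $\pi'$-probability $1-o(1)$ we have $N=O(n)$ and only $o(|V|)$ chained vertices.

Couple the edge marginals of $\pi'$ and $\pi$ monotonically. By Lemma 8 with $r=\lceil\sqrt L\,\rceil$, with probability $1-o(1)$ they agree at all distances greater than $2r$ from $\partial\Lambda$. By Lemma 3, under $\pi$ every vertex is within distance $s+1$ of a large cluster, with probability $1-o(1)$. This property of a vertex is determined within distance $3s$. So under $\pi'$, with probability $1-o(1)$, it holds for all but $o(|V|)$ vertices. A vertex of $V_0$ with this property is within distance $s+1$ of $\Gamma$. Hence $|V_0|=o(|V|)$.

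All of this concerns $\omega$ only. Given $\omega$, the at most $1+N/s$ large clusters all receive color 1 with probability $e^{-o(n)}$. Then $|Y_1|=o(|V|)$ by (6). So each of the two slabs defining $W_t$ contains a layer with $o(n)$ long vertices. Cut at these vertices as in Lemma 7. This costs a factor $e^{-o(n)}$, keeps $\partial\Lambda$ closed, and produces $W_t$. $\square$

**Proof of Theorem 1:** *Lower bounds.* If $j=1$, apply (1) to the single-edge chain with $S=\{|\omega|>|E|/2\}$. If $j=2$, apply it to Glauber dynamics with $S=\{|\sigma^{-1}(1)|>|V|/2\}$. By Lemma 3, $S$ and its complement have probability at least $1/(4q)$. Every transition out of $S$ starts in $\mathcal B$. So Lemma 9 and (2) show that each mixing time in the theorem is at least
$$\exp\big((j\max\{\kappa,\beta/2\}-o(1))n\big).\tag{10}$$

*Upper bounds.* By (1) and (2), it suffices to show that $1/\mathrm{gap}_{GD}\le e^{(j\kappa+o(1))n}$.

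Let $\nu$ be $\pi$ conditioned on the layer $0$ having no $a$-long vertex. By Lemma 3, $\nu\le4q\,\pi$. In a pure configuration of type $b\notin\{0,a\}$, the large cluster meets that layer and consists of $a$-long vertices. So Lemma 3 also shows that the event $G=\{Y_a=\emptyset\}$ has $\nu(G)=1-o(1)$.

Let $x\sim\mu$ and $y\sim\nu$ be independent. Let $t_i=(7+i)h$ for $1\le i\le J$, where $J\le2/\varepsilon$ is maximal with $t_J\le L-h$. Given $x$, let $z_i$ have the law
$$\pi(\,\cdot\mid\sigma=x\text{ on }O_{t_i},\ W_{t_i}).$$

We couple each $z_i$ with $y$. Exploring $z_i$ from the complement of $(2h,t_i-2h)$ leaves a law $\pi^a_\Lambda$ with
$$[3h,t_i-3h]\subset\Lambda\subset(2h,t_i-2h).$$
Exploring $y$ from the layer $0$ leaves a law $\pi^a_{\Lambda'}$ with $\Lambda'\supset\Lambda$. By (M3), we can arrange that $z_i=y$ on $[4h,t_i-4h]$ whenever $y\in G$. Do this for all $i$, independently given $x$ and $y$.

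From now on we keep only the colorings, and put $z_0=x$ and $z_{J+1}=y$. By Lemma 10, the law of each $z_i$ is at most $M\mu$, where $M=e^{(j\kappa+o(1))n}$. On $G$, the colorings $z_i$ and $z_{i+1}$ agree outside a deterministic set $\Delta_i$, made of at most two slabs of total height at most $12h$.

Order $\Delta_i$ lexicographically, with the last coordinate least significant. At most $C\varepsilon n$ edges join an initial segment to the rest of $\Delta_i$. Given a function $f$, let $f_i$ be its conditional $\mu$-mean given the colors outside $\Delta_i$. The canonical path bound gives
$$\mu\big((f-f_i)^2\big)\le e^{(C\beta\varepsilon+o(1))n}\,\mathcal E(f,f).$$
On $G$ we have $f_i(z_i)=f_i(z_{i+1})$. Since $y$ and $G$ are independent of $x$,
$$\begin{aligned}\mathrm{Var}_\mu f&\le\mathbb E\big[(f(x)-f(y))^2\mid G\big]\\&\le2(J+1)\sum_{i=0}^J\mathbb E\big[(f(z_i)-f(z_{i+1}))^2;\,G\big]\\&\le8(J+1)M\sum_{i=0}^J\mu\big((f-f_i)^2\big)\ \le\ e^{(j\kappa+C\beta\varepsilon+o(1))n}\,\mathcal E(f,f).\end{aligned}$$
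Letting $\varepsilon\to0$ gives the upper bounds. Comparing them with (10) shows that $\kappa\ge\beta/2$. $\square$

At $\beta_c$ the upper bound was obtained with $\kappa'$ in place of $\kappa$. So $\kappa'=\kappa$ there, which recovers Antonov's rule, proved in [17].

## 8 Swendsen-Wang Algorithm near the Transition Point

Write $\beta=\beta_c+\delta$, with $0\le\delta\le1$.

**Proof of Theorem 2, lower bound:** We may assume $\ell\ge10$, since otherwise the bound is trivial for large $L$. Put $m=(\ell/10)^d$ and $M=\frac12m^{(d-1)/d}$. Let $S$ be the event that every cluster has a hull with at most $m$ vertices. This event is decreasing, and $\phi(S)\le3/4$ by Lemma 3.

The single-edge chain can leave $S$ only by merging two clusters. We claim that one of their hulls $H_1,H_2$ must then have at least $M$ boundary edges. Suppose not, and put $U=H_1\cup H_2$. Then $|U|\le2m$ and $|\partial U|<m^{(d-1)/d}$. By Fact 3 of Section 4, the holes of $U$ with at most $|V|/2$ vertices have total size less than $m$. So $U$ has a larger hole. By Fact 3 again, the complement of this hole has fewer than $m$ vertices. It contains the hull of the merged cluster, so the chain stays in $S$. This proves the claim.

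Fix a possible hull $H$ with $|H|\le m$ and $|\partial H|\ge M$. If $\partial H$ is closed, every cluster in $H$ has its hull in $H$. So the event $S\cap\{\partial H\text{ is closed}\}$ does not depend on the edges inside $H$. Therefore
$$\phi(H\text{ is a hull}\mid S)\le\phi_H^f(\text{all endpoints of }\partial H\text{ in }H\text{ lie in one cluster}).$$
Changing $\beta$ to $\beta_c$ on the right costs a factor of at most $e^{2d\delta m}\le e^{d|\partial H|}$, because $\delta\le1/\ell$. At $\beta_c$, the right side is at most
$$\pi(H\text{ is sealed})\,/\,\pi(\partial H\text{ is closed}).$$

To bound the denominator, condition on $|\omega|\le\eta|E|$. By symmetry each edge is then open with probability at most $\eta$. So with conditional probability at least $\frac12$, at most $2\eta|\partial H|$ edges of $\partial H$ are open. Closing them and using (3), we get at $\beta_c$
$$\pi(\partial H\text{ is closed})\ge(4q)^{-1}\,2^{-|\partial H|}e^{-2\eta\beta_c|\partial H|}.$$
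With Lemma 1, this gives $\phi(H\text{ is a hull}\mid S)\le4q^2e^{-\beta_c|\partial H|/4}$.

By Facts 1 and 2 of Section 4, there are at most $|E|C^i$ minimal cutsets with $i$ edges. Summing over $H$ and using (1),
$$\mathrm{gap}_{SE}\le Cq^2|E|\,e^{-\beta_cM/8}.$$
Now (1) and (2) give $\tau_{SW}\ge L^{-3d}e^{\beta_cM/8}$ for large $L$. $\square$

**Proof of Theorem 2, upper bound:** Let $r=\lceil K(\ell+(\log L)^{d/(d-1)})\rceil$ with $K$ large. If $r>L/4$, we use the bound $\tau_{SW}\le e^{O(\beta L^{d-1})}$ of [5, Theorem 1.1]. Otherwise $\ell=1/\delta$, and Lemma 8 applies to cubes of radius $r$ with error at most $L^{-2d}$.

We finish with the usual argument for monotone chains [15, 10]. Run the single-edge chain in continuous time, from all initial states, under the monotone coupling. Let $B$ be the cube of radius $r$ around an edge $e$. On $B$, every copy lies below the wired chain on $B$ started with all edges open. It also lies above the free chain on $B$ started with all edges closed.

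By Section 2, after time $e^{K'r^{d-1}}$ these two chains are within $L^{-2d}$ of their stationary laws. So the copies disagree at $e$ with probability at most $3L^{-2d}$. By a union bound over $e$, they have coalesced with probability $1-o(1)$. Hence $1/\mathrm{gap}_{SE}\le C|E|e^{K'r^{d-1}}$, and (1) and (2) complete the proof. $\square$

## Appendices

### A Proof of Lemma 4

Let $f=\mathbf 1_A$, and give $V$ the uniform measure. Write the orthogonal (Efron-Stein) decomposition $f=v+\sum_if_i(x_i)+g$, where $g$ collects the terms that depend on at least two coordinates. Let $\mathrm{Var}_i$ be the variance along a line in direction $i$. A line on which $f$ is not constant contains at least two edges of $\partial A$, and $f$ has variance at most $\frac14$ on it. So
$$v(1-v)+\|g\|_2^2\le\sum_i\mathbb E\,\mathrm{Var}_if\le\frac{|\partial A|}{8n}.$$
This proves (a).

Under the hypotheses of (b), $\|g\|_2^2=O(\eta)$, and $\|f_i\|_2^2\ge1/(5d)$ for some $i$. If $f$ is constant on a line in direction $i$, then $\mathrm{Var}_i\,g=\|f_i\|_2^2$ on that line. So this happens for only a fraction $O(\eta)$ of these lines. Hence at least $(2-O(\eta))n$ edges of $\partial A$ point in direction $i$, and only $O(\eta)n$ point in the other directions.

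Let $v_z$ be the density of $A$ in the layer $x_i=z$. The same variance inequality, applied inside each layer, gives $\sum_zv_z(1-v_z)=O(\eta)L$. So at least $0.4L$ layers have $v_z\ge0.9$, and at least $0.4L$ layers have $v_z\le0.1$.

Since $\sum_z|v_{z+1}-v_z|\le|\partial A|/n<3.2$, the two kinds of layers do not interlace. They therefore lie in two disjoint arcs. On the first arc $1-v_z\le10v_z(1-v_z)$, and on the second $v_z\le10v_z(1-v_z)$. The middle layers of the two arcs have the required properties. $\square$

### B Proof of Lemma 5

**(a)** Comparison of boundary conditions shows that $\rho_t$ is nondecreasing. Closing all edges between two adjacent layers shows that $\rho_t\ge e^{-\beta n}$.

The number $g_t$ is the probability that the bottom of the free cylinder has color 1. It equals $\phi_t^f(q^{-k})$, where $k$ counts the clusters meeting the bottom, so it increases when the graph is enlarged.

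The number $X_tg_t$ is the probability that the top has color 1, given that the bottom does. By positive association it is at least $g_t$. It can only increase if we also condition an intermediate layer to have color 1, so it is nonincreasing in $t$. Hence $X_t\ge1$, and $X_t$ is nonincreasing.

The bound $X_t\rho_t\le1$ says that $Z_t^{12}/Z_t^{10}\le g_t$, which is Schonmann's inequality [18]. To see it, color the bottom 1 and reveal its clusters. The top can have color 2 only if it avoids them. It then does so with probability at most $g_t$, since what remains is a free model on a subgraph.

**(b)** Let $ab$ be $12$ or $10$. For the cylinder of width $w$ and height $t$, put
$$\psi(w,t)=-w^{-(d-1)}\log\frac{Z^{ab}}{\sqrt{Z^{aa}Z^{bb}}}.$$
By (a), $\psi$ is nonnegative and nonincreasing in $t$. Cutting an edge changes each $\log Z$ by at most $\beta$. Cutting cylinders into boxes therefore shows that $\psi(\infty,t)$ exists, and that
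$$|\psi(w,t)-\psi(\infty,t)|\le C\beta t/w.$$
Let $\psi_\infty=\inf_t\psi(\infty,t)$. By monotonicity in $t$, it remains to show that $\liminf_L\psi(L,L)\ge\psi_\infty$. We will prove, for each fixed integer $k\ge2$, that
$$\psi(kL,L)\le\psi(L,L)+o(1).\tag{11}$$
This suffices, because $\psi(kL,L)\ge\psi_\infty-C\beta/k$.

Enlarge the lateral sides from $L$ to $kL$ one at a time. The transfer matrix $T$ in the direction being enlarged is positive semidefinite. Hence
$$\big(\operatorname{Tr}T^{2L}/\operatorname{Tr}T^L\big)^k\le\operatorname{Tr}T^{kL}\le\big(\operatorname{Tr}T^L\big)^k.$$
The upper bound handles $Z^{aa}$ and $Z^{bb}$. For $Z^{ab}$ we must show that
$$\operatorname{Tr}T^{2L}\ge e^{-o(n)}\big(\operatorname{Tr}T^L\big)^2.\tag{12}$$
We do this by splicing two independent samples, a variant of the switching argument of [2].

Join the two ends of the cylinder by new edges to form a torus. The Edwards-Sokal measure of the cylinder is the torus measure conditioned on the new edges being closed and on the prescribed end colors. This event has probability at least $e^{-O(n)}$. So by Lemma 2, two independent samples have $N=O(n)$ each, and $o(L^d)$ jointly chained vertices, with probability $1-o(1)$.

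Fix $\epsilon>0$. Divide the torus into boxes of side about $\epsilon'L$, with $\epsilon'$ small. By the Poincaré inequality in each box, the partition $(V_0,\dots,V_q)$ differs on at most $C\epsilon'LN\le\epsilon L^d$ vertices from a partition that is constant on each box. The number of such partitions is bounded independently of $L$. So with probability bounded away from zero, the two samples assign the same type to all but $2\epsilon L^d$ vertices.

Call an edge *neutral* if it is closed in both samples, or if the four colors of its endpoints in the two samples are all equal. Suppose $v$ has the same type in both samples, is not chained, and is at distance greater than $s$ from both sets $\Gamma$. Within distance $s$ of $v$, every edge that meets no defect is neutral. So no path of non-neutral edges leads from $v$ to distance $s$.

Thus at most $4\epsilon L^d$ vertices start such a path. One of the $L$ cross-sections perpendicular to the chosen direction contains at most $4\epsilon n$ of them. Close all edges at these vertices in both samples. This creates no non-neutral edge. We conclude that, for a fixed cross-section $S$, the following event has probability at least $e^{-\epsilon''n}$, where $\epsilon''\to0$ as $\epsilon\to0$:

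> The set $U$ of vertices joined to $S$ by non-neutral paths stays within distance $s$ of $S$.

On this event, let $U^+$ consist of $S$ and the part of $U$ on its positive side. Let $\Sigma$ be the set of edges from $S$ to the preceding cross-section. Every edge of $\partial U^+\setminus\Sigma$ is neutral. For each such edge $uv$ with $u\in U^+$, exchange the endpoints over $u$ of its two copies, keeping all colors and edge states. Neutrality ensures that the weight is unchanged.

Now exchange the names of the two copies over $U^+$. The copies are then crossed exactly along $\Sigma$, so we have a configuration on the cylinder of doubled width, with the same end colors. The map is injective, because the neutral edges, and hence $U^+$, can be read off from the image. This proves (12), and with it (11).

The two limits define $\kappa$ and $\kappa'$, and $0\le\kappa'\le\kappa\le\beta$ follows from (a). $\square$
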